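# A Short Proof of Asymptotic Normality for the Extremal Quantile Treatment Effect Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Treatment effects on quantiles beyond the range of the data can be estimated by combining propensity score weighting with tail extrapolation. Deuber, Li, Engelke and Maathuis showed that the resulting estimator is asymptotically normal for heavy-tailed outcomes. We give a short, self-contained proof under weaker assumptions. The main observation is that their hypotheses already make the estimation of the propensity score negligible to first order, and that one application of the likelihood equations shows this. The rest is a monotonicity argument and a central limit theorem for independent summands. We also treat the case of a zero second-order parameter, which the original statement includes but its proof does not cover. There the conclusion can fail, and we determine exactly when it holds.

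## 1 Introduction

Whether a treatment changes the largest values of an outcome is a question about quantiles that may exceed every observation. Let $D\in\{0,1\}$ be the treatment, $Y(1)$ and $Y(0)$ the potential outcomes, and $X\in\mathbb R^r$ the covariates. The data are $n$ independent copies of $(Y,D,X)$, where $Y=Y(D)$. Write $F_j$ and $q_j$ for the distribution and quantile functions of $Y(j)$. The target is the quantile treatment effect (QTE)
$$\delta(1-p_n)=q_1(1-p_n)-q_0(1-p_n),$$
where $p_n\to0$, possibly so fast that $np_n\to0$.

Firpo (2007) estimated QTEs at fixed levels by inverse propensity score weighting, using the sieve estimator of Hirano et al. (2003). Zhang (2018) extended the theory to levels that move into the tail. Deuber et al. (2024), henceforth DLEM, went beyond the data by extrapolating with a weighted Hill estimator. Their main result, Theorem 3 in the arXiv version whose numbering we follow, is the asymptotic normality of this extremal QTE estimator.

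Their proof imports the intermediate quantile theorem of Zhang (2018), two lemmas of Hirano et al. (2003), and further bounds from the proofs in both papers. It then passes the Hill sum through a long chain of decompositions to extract a correction term for the estimated propensity score. Three observations make these steps unnecessary.

1. The correction term is always asymptotically negligible. DLEM impose this as an extra condition for variance estimation, but it follows from the hypotheses of their main theorem by Markov's inequality (Lemma 1).
2. A single three-term identity then replaces the estimated weights by the true weights in tail sums (Lemma 2). It needs no smoothness of the conditional mean of the summand.
3. Because no smoothness is needed, the same lemma applies to exceedances of shifted thresholds. This gives the expansions of the intermediate quantile and of the Hill estimator together (Theorem 1).

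Beyond elementary facts, we use three textbook results: Jackson's approximation theorem, a uniform inequality for regularly varying functions, and Lyapunov's central limit theorem. No result on sieve estimators or weighted quantiles is assumed.

One qualification is necessary. DLEM state their theorem for second-order parameters $\rho_j\le0$, whereas their proof uses $\rho_j<0$. We prove the stated conclusion for $\rho_j<0$. For general $\rho_j\le0$ we show that it is equivalent to a deterministic condition, which can fail. Theorem 2 below therefore covers every case in which the original statement is true.

Several recent papers study related estimators. The closest is Carl et al. (2026), who obtain Hill-type and other limit theorems from a Gaussian approximation of the weighted tail quantile process. With $k$ the effective number of tail observations, they assume that the propensity score is estimated with uniform error $o_p(k^{-1/2})$. They note that for polynomial sieves the conditions of DLEM imply this when $k=O(n^{5/8})$. The theorem considered here has no such restriction, and our proof needs no process approximation. Miao et al. (2026) treat moment estimators for general tails, and Yu et al. (2026) treat a location-invariant estimator.

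The individual devices have a history. The projection in the proof of Lemma 2 is a version of the least squares approximation in Hirano et al. (2003), which DLEM also use. The role of score equations in weighting estimators is discussed by Hejazi and van der Laan (2022). The concavity argument for the sieve rate is standard (Hjort and Pollard, 1993). The quantile argument is that of Ghosh (1971), and the reduction of the Hill estimator to sums at a fixed threshold follows Hsing (1991). The final extrapolation step is essentially that of de Haan and Ferreira (2006, Theorem 4.3.8) and DLEM.

Section 2 fixes the setting, Section 3 states the results, and Section 4 discusses them. Appendices A and B describe the sieve and the regularity assumptions. Appendix C gives the counterexample, and Appendix D contains all proofs.

## 2 Preliminaries

Throughout, $\tau=\tau_n\to0$ and $k=n\tau\to\infty$. The letter $C$ denotes constants that do not depend on $n$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|W\|_2=(\mathbb EW^2)^{1/2}$. A subscript $i$ means evaluation at the $i$th sample unit.

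### 2.1 Extreme Value Theory

Let $U_j(t)=q_j(1-1/t)$.

**Assumption 1.** For $j=0,1$, the function $F_j$ is continuous. There are $\gamma_j>0$, $\rho_j\le0$ and a function $A_j$ of constant sign with $A_j(t)\to0$ such that
$$\lim_{t\to\infty}\frac{U_j(tx)/U_j(t)-x^{\gamma_j}}{A_j(t)}=x^{\gamma_j}\int_1^xv^{\rho_j-1}\,dv,\qquad x>0 .$$
Moreover, $\sqrt k\,A_j(n/k)\to\lambda_j\in\mathbb R$.

For $f_j(t)=\log U_j(t)-\gamma_j\log t$, this gives $\{f_j(te^z)-f_j(t)\}/A_j(t)\to\int_0^ze^{\rho_jv}dv$. The inequality of Drees (1998) makes such a limit uniform (de Haan and Ferreira, 2006, Theorem B.2.18). It provides $\tilde A_j\sim A_j$ such that, for every $\varepsilon>0$,
$$\left|\frac{f_j(te^z)-f_j(t)}{\tilde A_j(t)}-\int_0^ze^{\rho_jv}dv\right|\le\varepsilon e^{\rho_jz+\varepsilon|z|}$$
whenever $\min(t,te^z)$ is large enough. Define $R_{j,n}$ by
$$\log\frac{U_j(e^z/\tau)}{U_j(1/\tau)}=\gamma_jz+\frac{R_{j,n}(z)}{\sqrt k}.\tag{1}$$
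Taking $t=1/\tau$ in the inequality, we obtain
$$R_{j,n}(z)\to\lambda_j\int_0^ze^{\rho_jv}dv\quad\text{locally uniformly in }z\in\mathbb R,\tag{2}$$
and, for large $n$ and all $z\ge0$,
$$|R_{j,n}(z)|\le Ce^{z/4},\qquad\text{and}\qquad |R_{j,n}(z)|\le C\ \text{ if }\rho_j<0.\tag{3}$$

The variable $E_j=-\log\{1-F_j(Y(j))\}$ is standard exponential. Put
$$Z_j=E_j+\log\tau,\qquad I_j=\mathbf 1\{Z_j>0\},\qquad S_j=\gamma_jZ_jI_j .$$
Almost surely, $Y(j)=U_j(e^{Z_j}/\tau)$ and $I_j=\mathbf 1\{Y(j)>q_j(1-\tau)\}$. Since $Z_j$ has density $\tau e^{-z}$ on $(0,\infty)$, each positive moment of $I_j$ and $S_j$ is $O(\tau)$.

### 2.2 Estimation of Intermediate Quantiles

Let $\Pi(x)=P(D=1\mid X=x)$ be the propensity score.

**Assumption 2.** The pair $(Y(1),Y(0))$ is independent of $D$ given $X$. The support $\mathcal X$ of $X$ is compact, and $c<\Pi<1-c$ on $\mathcal X$ for some $c>0$.

Let $\widehat\Pi$ be the sieve estimator of Appendix A. Set $\Pi_1=\Pi$ and $\Pi_0=1-\Pi$, and define $\widehat\Pi_j$ in the same way. The true and estimated weights are
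$$w_{ij}=\frac{\mathbf 1\{D_i=j\}}{\Pi_j(X_i)},\qquad \widehat w_{ij}=\frac{\mathbf 1\{D_i=j\}}{\widehat\Pi_j(X_i)} .$$
Firpo's estimator $\widehat q_j$ of $q_j(1-\tau)$ is any minimizer of
$$y\mapsto\sum_{i=1}^n\widehat w_{ij}\,(Y_i-y)\,(1-\tau-\mathbf 1\{Y_i\le y\}).\tag{4}$$

For a function $W$ of $Y(j)$, which may depend on $n$, let
$$\mathbb G_j(W)=\frac1{\sqrt k}\sum_{i=1}^n(w_{ij}W_i-\mathbb EW).$$
By Assumption 2, $\mathbb E[w_{ij}W_i\mid X_i]=\mathbb E[W_i\mid X_i]$. Hence the summands are centered, and
$$\mathbb E\,\mathbb G_j(W)^2\le\frac{\mathbb EW^2}{c\tau}.\tag{5}$$

## 3 Asymptotic Normality of the Extremal QTE Estimator

### 3.1 The Estimator

Let $d_n=\tau/p_n$. DLEM use weighted versions of the estimators of Hill (1975) and Weissman (1978):
$$\widehat\gamma_j=\frac1k\sum_{i=1}^n\widehat w_{ij}\log\frac{Y_i}{\widehat q_j}\,\mathbf 1\{Y_i>\widehat q_j\},\qquad \widehat Q_j=\widehat q_j\,d_n^{\widehat\gamma_j}.$$
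The extremal QTE estimator and its normalizing factor are
$$\widehat\delta(1-p_n)=\widehat Q_1-\widehat Q_0,\qquad \widehat\beta_n=\frac{\sqrt k}{\log(d_n)\max\{\widehat Q_1,\widehat Q_0\}} .$$
The proofs show that these quantities are well defined with probability tending to one.

### 3.2 Asymptotic Properties

We first remove the estimated weights, then expand $\widehat q_j$ and $\widehat\gamma_j$, and finally extrapolate. Two regularity conditions are stated in Appendix B. Assumption 5 concerns the sieve, and Assumption 6 defines the limiting covariance matrix $\Sigma$.

#### 3.2.1 The Estimated Weights

**Assumption 3.** For $j=0,1$, the variable $\mathbb E[E_j\mid X]$ is almost surely bounded by a constant.

This follows from Assumption 4 of DLEM, which requires $x\mapsto\mathbb E[Z_jI_j\mid X=x]$ to be smooth, and hence bounded, on the compact set $\mathcal X$. It suffices to fix one value of $n$ and use $E_j\le\log(1/\tau_n)+Z_jI_j$.

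**Lemma 1.** *Suppose that Assumptions 1–3 hold. Then*
$$\big\|\mathbb E[W\mid X]\big\|_2^2=o(\tau)\qquad\text{for }W\in\{S_1,S_0,I_1,I_0\}.\tag{6}$$
*If Assumption 6 also holds, then*
$$\big(\mathbb G_1(S_1),\mathbb G_0(S_0),\mathbb G_1(I_1),\mathbb G_0(I_0)\big)\xrightarrow{D}\mathcal N(0,\Sigma).$$

The next lemma contains everything we need to know about $\widehat\Pi$.

**Lemma 2.** *Suppose that Assumptions 2 and 5 hold. Let $W$ be a function of $Y(j)$, depending on $n$, such that*
$$\mathbb E|W|=O(\tau),\qquad \mathbb EW^2=O(\tau),\qquad \big\|\mathbb E[W\mid X]\big\|_2^2=o(\tau).$$
*Then $\sum_{i=1}^n(\widehat w_{ij}-w_{ij})W_i=o_p(\sqrt k)$.*

#### 3.2.2 The Causal Hill Estimator

Define
$$\mu_\gamma=\begin{pmatrix}\lambda_1/(1-\rho_1)\\ \lambda_0/(1-\rho_0)\end{pmatrix},\qquad B=\begin{pmatrix}1&0&-\gamma_1&0\\0&1&0&-\gamma_0\end{pmatrix}.$$

**Theorem 1.** *Suppose that Assumptions 1–3 and 5 hold. Then, for $j=0,1$,*
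$$\sqrt k\,\log\frac{\widehat q_j}{q_j(1-\tau)}=\gamma_j\mathbb G_j(I_j)+o_p(1),\tag{7}$$
$$\sqrt k\,(\widehat\gamma_j-\gamma_j)=\frac{\lambda_j}{1-\rho_j}+\mathbb G_j(S_j)-\gamma_j\mathbb G_j(I_j)+o_p(1).\tag{8}$$
*If Assumption 6 also holds, then $\sqrt k(\widehat\gamma_1-\gamma_1,\widehat\gamma_0-\gamma_0)\xrightarrow{D}\mathcal N(\mu_\gamma,B\Sigma B^T)$.*

#### 3.2.3 The Extremal QTE Estimator

The two extrapolated quantiles may have different orders of magnitude. As in DLEM, they are compared through the following condition.

**Assumption 4.** $U_1(t)/U_0(t)\to\kappa\in[0,\infty]$ as $t\to\infty$.

Put
$$v_\kappa=\begin{pmatrix}\min\{1,\kappa\}\\-\min\{1,1/\kappa\}\end{pmatrix},\qquad \mu=v_\kappa^T\mu_\gamma,\qquad \sigma^2=v_\kappa^TB\Sigma B^Tv_\kappa .$$
The population versions of $\widehat Q_j$ and $\widehat\beta_n$, and the normalized extrapolation error, are
$$Q_j=q_j(1-\tau)\,d_n^{\gamma_j},\qquad \beta_n=\frac{\sqrt k}{\log(d_n)\max\{Q_1,Q_0\}},\qquad e_n=\beta_n\{\delta(1-p_n)-(Q_1-Q_0)\}.$$

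**Theorem 2.** *Suppose that Assumptions 1–6 hold, that $np_n=o(k)$, and that $\log(np_n)=o(\sqrt k)$.*

*(i) If $\rho_1,\rho_0<0$, then*
$$\widehat\beta_n\big\{\widehat\delta(1-p_n)-\delta(1-p_n)\big\}\xrightarrow{D}\mathcal N(\mu,\sigma^2).\tag{9}$$

*(ii) For all $\rho_1,\rho_0\le0$,*
$$\widehat\beta_n\big\{\widehat\delta(1-p_n)-(Q_1-Q_0)\big\}\xrightarrow{D}\mathcal N(\mu,\sigma^2),\tag{10}$$
*and (9) holds if and only if $e_n\to0$.*

Statement (9) is the conclusion of Theorem 3 of DLEM, and their hypotheses imply ours (Appendix B). Appendix C gives a model with $\rho_1=\rho_0=0$ that satisfies all their hypotheses and has $e_n\to1/2$.

## 4 Discussion

Relation (6) is exactly the additional Assumption 6 that DLEM introduce for variance estimation. By Lemma 1 it already follows from the hypotheses of their main theorem. In particular, the two causal Hill estimators are always asymptotically independent under those hypotheses.

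The proof also shows that the smoothness conditions on the conditional tails can be dropped. Their only remaining role is to imply Assumption 3, which prevents any region of the covariate space from producing extreme outcomes with nonvanishing probability.

When a second-order parameter is zero, the stochastic analysis is unchanged. The difference is that the deterministic error of the Pareto extrapolation can then be as large as the estimation error.

## A The sieve estimator of the propensity score

Let $H=H_n$ be a vector of $h=h_n$ polynomials whose span contains all polynomials of degree at most $d$ whenever $(d+1)^r<h$. With $L(a)=1/(1+e^{-a})$, the estimator is $\widehat\Pi=L(H^T\widehat\pi)$, where $\widehat\pi$ maximizes the concave function
$$\mathcal L(\pi)=\frac1n\sum_{i=1}^n\big\{D_iH_i^T\pi-\log(1+e^{H_i^T\pi})\big\}.$$
The likelihood equations state that
$$\sum_{i=1}^n(D_i-\widehat\Pi_i)\,g_i=0\qquad\text{for every }g\text{ in the span of }H.\tag{11}$$

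We make explicit two conventions that DLEM inherit through their use of Hirano et al. (2003).

First, the basis is normalized by $\mathbb E[H(X)H(X)^T]=\mathrm{Id}$, and $\zeta=\sup_{x\in\mathcal X}\|H(x)\|$. Thus $\zeta\ge1$, and $\sup_{\mathcal X}|g|\le\zeta\|g\|_2$ for $g$ in the span. It would be enough for the smallest eigenvalue of $\mathbb E[HH^T]$ to stay away from zero. Orthonormalizing then leaves $\widehat\Pi$ unchanged and increases $\zeta$ by at most a constant factor.

Second, differentiability on $\mathcal X$ means differentiability up to the boundary when $\mathcal X$ is a box, as it is in Hirano et al. (2003). For other compact sets it means differentiability on an open neighborhood. A smooth cutoff reduces the latter case to the former.

## B Regularity assumptions

**Assumption 5.** The function $\Pi$ is $s$ times continuously differentiable on $\mathcal X$, and
$$\zeta^2h/\sqrt n\to0,\qquad k\,\zeta^6h^{-s/r}\to0 .$$

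Jackson's theorem states that a $C^s$ function on a box can be approximated uniformly, with error $O(d^{-s})$, by polynomials of degree at most $d$ (Lorentz, 1966, Theorem 8, p. 90). Applied to $L^{-1}(\Pi)$, it yields deterministic vectors $\pi_n$ with
$$\sup_{\mathcal X}|L^{-1}(\Pi)-H^T\pi_n|=O(a_n),\qquad a_n:=h^{-s/r}=o(k^{-1}\zeta^{-6}).\tag{12}$$

**Assumption 6.** For $W\in\{S_j,I_j\}$ and $W'\in\{S_{j'},I_{j'}\}$, put $m=\mathbb E[W\mid X]$, $m'=\mathbb E[W'\mid X]$ and
$$\Sigma_n(W,W')=\begin{cases}\dfrac1\tau\,\mathbb E\Big[\dfrac{WW'}{\Pi_j(X)}-\dfrac{1-\Pi_j(X)}{\Pi_j(X)}\,mm'\Big],&j=j',\\[2ex] \dfrac1\tau\,\mathbb E[mm'],&j\ne j'.\end{cases}$$
The matrix $\Sigma_n$, indexed in the order $S_1,S_0,I_1,I_0$, converges to a matrix $\Sigma$.

Assumption 6 restates Assumptions 8 and 9 of DLEM, with the same $\Sigma$. Our Assumption 5 is part of their Assumption 7, and our Assumptions 2 and 4 are their Assumptions 1 and 5. Our Assumption 1 is contained in their Assumptions 2 and 3 together with their condition on $\sqrt kA_j(n/k)$. Assumption 3 was derived from their hypotheses in Section 3.2.1.

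The following hypotheses of DLEM are not otherwise used here:

- $Y(j)$ has an eventually monotone density, and $Y(j)$ given $X$ has a density.
- $X$ has a density bounded above and away from zero, $s\ge4r$, and $\tau\zeta^{10}h/n\to0$.
- The functions $\mathbb E[\tau-I_j\mid X=x]$ and $\mathbb E[Z_jI_j\mid X=x]$ have $u$ and $t$ continuous derivatives, bounded by $M_n$ and $N_n$ respectively, where $(n/\tau)M_nh^{-u/r}\to0$ and $\sqrt{n/\tau}\,N_nh^{-t/(2r)}\to0$.

## C A counterexample with second-order parameter zero

**Example 1.** Let $X$, $D$ and $V$ be independent, with $X$ uniform on $[0,1]$, $P(D=1)=1/2$, and $P(V>v)=1/v$ for $v\ge1$. Set $Y(0)=V\log V$ and $Y(1)=2Y(0)$. Then $U_0(t)=t\log t$ and $U_1=2U_0$. Hence $\gamma_j=1$, $\rho_j=0$, $A_j(t)=1/\log t$ and $\kappa=2$. Take $k=\lceil(\log n)^2\rceil$ and $p_n=1/n$, so that $d_n=k$, $\lambda_j=1$ and $\mu=1/2$.

Use the first $h=\lceil n^{1/12}\rceil$ orthonormal Legendre polynomials on $[0,1]$, for which $\zeta=h$. The density of $Y(0)$ at $v\log v$ is $v^{-2}/(1+\log v)$, which is decreasing. All conditional means are constant in $x$, so $\Sigma_n$ converges. The smoothness and rate conditions of Appendix B hold with $s=t=u=48$ and $M_n=N_n=1$. Thus every hypothesis of Theorem 3 of DLEM is satisfied.

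However, $q_j(1-p_n)/Q_j=\log n/\log(n/k)$ and $Q_1=2Q_0$, so
$$e_n=\frac{\sqrt k}{2\log(n/k)}\to\frac12 .$$
By Theorem 2(ii), (9) fails. Equation (18) below shows that the limit has mean $0$ rather than $\mu=1/2$.

## D Proofs

### D.1 Proof of Lemma 1

By Assumption 3 and Markov's inequality,
$$\mathbb E[I_j\mid X]=P\big(E_j>\log(1/\tau)\mid X\big)\le\frac C{\log(1/\tau)} .$$
For $W\in\{S_j,I_j\}$ we have $W=WI_j$. The conditional Cauchy–Schwarz inequality therefore gives
$$\big\|\mathbb E[W\mid X]\big\|_2^2\le\frac{C\,\mathbb EW^2}{\log(1/\tau)}=o(\tau),$$
which is (6).

Since $w_{i1}w_{i0}=0$, we have, in the notation of Assumption 6,
$$\operatorname{Cov}\big(\mathbb G_j(W),\mathbb G_{j'}(W')\big)=\frac{\mathbf 1\{j=j'\}}\tau\,\mathbb E\Big[\frac{WW'}{\Pi_j(X)}\Big]+O(\tau).$$
This differs from $\Sigma_n(W,W')$ by at most $C\|m\|_2\|m'\|_2/\tau+O(\tau)$, which tends to zero by (6). The fourth moments of the normalized summands add up to $O(n\tau/k^2)=O(1/k)$. Lyapunov's theorem completes the proof. ∎

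### D.2 Proof of Lemma 2

We first bound $\widehat b=\widehat\pi-\pi_n$.

**Lemma 3.** *Under Assumptions 2 and 5, the maximizer $\widehat\pi$ exists and is unique with probability tending to one, and*
$$\|\widehat b\|=O_p\big(\sqrt{h/n}+\zeta a_n\big)=o_p(1/\zeta).$$

*Proof.* The vectors $(D_i-\Pi_i)H_i$ are centered and $\mathbb E\|H\|^2=h$. So (12) gives
$$\|\nabla\mathcal L(\pi_n)\|\le\Big\|\frac1n\sum_i(D_i-\Pi_i)H_i\Big\|+C\zeta a_n=O_p\big(\sqrt{h/n}+\zeta a_n\big),$$
which is $o_p(1/\zeta)$ by Assumption 5. Also,
$$\mathbb E\Big\|\frac1n\sum_iH_iH_i^T-\mathrm{Id}\Big\|^2\le\frac{\mathbb E\|H\|^4}n\le\frac{\zeta^2h}n\to0 .$$
The Hessian of $\mathcal L$ at $\pi_n+b$ is $-n^{-1}\sum_iL'(H_i^T(\pi_n+b))H_iH_i^T$. On the ball $\|b\|\le1/\zeta$ the arguments of $L'$ are bounded by a constant, so $L'$ stays away from zero. Hence there is $c_0>0$ such that, with probability tending to one,
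$$\mathcal L(\pi_n+b)-\mathcal L(\pi_n)\le\|b\|\,\big(\|\nabla\mathcal L(\pi_n)\|-c_0\|b\|\big)\qquad\text{for all }\|b\|\le1/\zeta .$$
With probability tending to one, the right side is negative on the boundary of the ball and $\mathcal L$ is strictly concave. Then $\mathcal L$ has a unique maximizer, $\widehat b$ lies in the ball, and the display gives $\|\widehat b\|\le\|\nabla\mathcal L(\pi_n)\|/c_0$. ∎

*Proof of Lemma 2.* Replacing $D$ by $1-D$ turns $\widehat\Pi$ into $1-\widehat\Pi$. We may therefore take $j=1$ and drop this index. Put $\varepsilon_n=a_n+\zeta^2\|\widehat b\|^2$. By Lemma 3, (12) and Assumption 5,
$$\varepsilon_n=O_p\Big(\frac{\zeta^2h}n+a_n\Big)=o_p\Big(\frac1{\sqrt n}+\frac1{\zeta\sqrt k}\Big).\tag{13}$$
We have $H^T\widehat\pi=L^{-1}(\Pi)+H^T\widehat b+O(a_n)$ on $\mathcal X$. On the event $\zeta\|\widehat b\|\le1$, Taylor's formula for $L$ and $1/L$ gives, uniformly in $i$,
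$$\begin{aligned}\widehat\Pi_i-\Pi_i&=\Pi_i(1-\Pi_i)H_i^T\widehat b+O(\varepsilon_n),\\ \widehat w_i-w_i&=-w_i(1-\Pi_i)H_i^T\widehat b+O(\varepsilon_n).\end{aligned}\tag{14}$$

Let $m=\mathbb E[W\mid X]$. Let $g$ be the projection of $m/\Pi$ onto the span of $H$ in $L^2$ with weight $\Pi(1-\Pi)$. This deterministic function is characterized by
$$\mathbb E\big[(1-\Pi)(\Pi g-m)H\big]=0.\tag{15}$$
Since $g$ itself lies in the span,
$$c^2\|g\|_2^2\le\mathbb E[\Pi(1-\Pi)g^2]=\mathbb E[(1-\Pi)mg]\le\|g\|_2\min\{\|m\|_2,\ \zeta\,\mathbb E|m|\}.$$
Thus $\|g\|_2=o(\sqrt\tau)$ and $\|g\|_2=O(\zeta\tau)$.

Now subtract the vanishing sum (11) and insert (14):
$$\sum_i(\widehat w_i-w_i)W_i=-\sum_i(D_i-\Pi_i)g_i+\widehat b^T\sum_i(1-\Pi_i)(\Pi_ig_i-w_iW_i)H_i+O(\varepsilon_n)\sum_i\big(|W_i|+|g_i|\big).$$
Each of the three terms is $o_p(\sqrt k)$.

- The first sum is centered, with variance at most $n\|g\|_2^2=o(k)$.
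- The second sum has independent summands, which are centered by (15). Its squared norm has mean at most $Cn\zeta^2(\|g\|_2^2+\mathbb EW^2)=O(k\zeta^2)$. By Cauchy–Schwarz the term is at most $\|\widehat b\|\,O_p(\zeta\sqrt k)=o_p(\sqrt k)$ in absolute value.
- The third sum has mean at most $n(\mathbb E|W|+\|g\|_2)$, which is both $O(\sqrt{nk})$ and $O(\zeta k)$. Multiplying by (13) gives $o_p(\sqrt k)$. ∎

### D.3 Proof of Theorem 1

Fix $j$, drop it from the notation, and write $q=q_j(1-\tau)$. The weights vanish unless $Y_i=Y_i(j)$, so we may let $Y$ stand for $Y(j)$. Define
$$\bar w=\frac1n\sum_i\widehat w_i,\qquad T(y)=\frac1k\sum_i\widehat w_i\mathbf 1\{Y_i>y\},$$
and, for $y>0$,
$$\Gamma(y)=\int_y^\infty T(v)\,\frac{dv}v=\frac1k\sum_i\widehat w_i\log\frac{Y_i}y\,\mathbf 1\{Y_i>y\}.$$
Then $\widehat\gamma=\Gamma(\widehat q)$.

*Step 1: deterministic thresholds.* Suppose that $\mathbb E|W|=O(\tau)$ and $\|W-W^\circ\|_2^2=o(\tau)$, where $W^\circ$ is one of $0$, $I$, $S$. By (6) and the triangle inequality, $W$ satisfies the conditions of Lemma 2. By (5), $\mathbb G(W-W^\circ)=o_p(1)$. Hence
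$$\frac1k\sum_i\widehat w_iW_i=\frac{\mathbb EW}\tau+\frac{\mathbb G(W^\circ)+o_p(1)}{\sqrt k}.$$
We apply this three times.

The constant $W=\tau$, with $W^\circ=0$, gives $\bar w=1+o_p(k^{-1/2})$.

Next fix $x\in\mathbb R$ and let $y_n(x)=U(e^{x/\sqrt k}/\tau)$. The indicator $W=\mathbf 1\{Y>y_n(x)\}$ has mean $\tau e^{-x/\sqrt k}$, and $\|W-I\|_2^2=\tau|e^{-x/\sqrt k}-1|=o(\tau)$. Therefore
$$\sqrt k\,\{T(y_n(x))-\bar w\}=\mathbb G(I)-x+o_p(1).\tag{16}$$

Finally take $W=\log(Y/q)\mathbf 1\{Y>q\}$, which equals $S+k^{-1/2}R_n(Z)I$ almost surely by (1). By (3), $\|W-S\|_2^2=O(\tau/k)$. By (2), (3) and dominated convergence,
$$\sqrt k\Big(\frac{\mathbb EW}\tau-\gamma\Big)=\int_0^\infty R_n(z)e^{-z}dz\to\frac\lambda{1-\rho}.$$
Therefore
$$\sqrt k\,\{\Gamma(q)-\gamma\}=\frac\lambda{1-\rho}+\mathbb G(S)+o_p(1).\tag{17}$$

*Step 2: the quantile.* The convex function (4) has right derivative $k\{\bar w-T(y)\}$. So $T(y)>\bar w$ implies $\widehat q\ge y$, and $T(y)<\bar w$ implies $\widehat q\le y$.

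Fix $M,\varepsilon>0$ and consider the finite grid $\varepsilon\mathbb Z\cap[-M-2\varepsilon,M+2\varepsilon]$. With probability tending to one, the error in (16) is smaller than $\varepsilon$ in absolute value at every grid point. If in addition $|\mathbb G(I)|\le M$, choose grid points $x_-<\mathbb G(I)<x_+$ whose distances from $\mathbb G(I)$ lie in $[\varepsilon,2\varepsilon]$. Then $T(y_n(x_-))>\bar w>T(y_n(x_+))$. Since $T$ is monotone, this gives
$$y_n(x_-)\le\widehat q\le y_n(x_+),\qquad |T(\widehat q)-\bar w|\le3\varepsilon/\sqrt k .$$
By (1) and (2), $\sqrt k\log\{y_n(x)/q\}=\gamma x+R_n(x/\sqrt k)\to\gamma x$ at every grid point. On the event considered, we thus have $\widehat q>0$ and
$$\big|\sqrt k\log(\widehat q/q)-\gamma\,\mathbb G(I)\big|\le2\gamma\varepsilon+o(1).$$
By (5), $\mathbb G(I)=O_p(1)$. As $M$ and $\varepsilon$ are arbitrary, we obtain (7) and $T(\widehat q)\xrightarrow{P}1$.

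*Step 3: the Hill estimator.* Taking $x=0$ in (16) gives $T(q)\xrightarrow{P}1$. By monotonicity, $T=1+o_p(1)$ uniformly between $q$ and $\widehat q$. Hence
$$\widehat\gamma=\Gamma(q)-\int_q^{\widehat q}T(v)\,\frac{dv}v=\Gamma(q)-\{1+o_p(1)\}\log\frac{\widehat q}q .$$
Combining this with (17) and (7) proves (8). The joint limit follows from Lemma 1. ∎

### D.4 Proof of Theorem 2

The conditions on $p_n$ give $\log d_n\to\infty$ and $\log d_n=\log k-\log(np_n)=o(\sqrt k)$. By Theorem 1,
$$\frac{\sqrt k}{\log d_n}\log\frac{\widehat Q_j}{Q_j}=\sqrt k\,(\widehat\gamma_j-\gamma_j)+\frac{O_p(1)}{\log d_n}.$$
The right side is $O_p(1)$, so $\widehat Q_j/Q_j\xrightarrow{P}1$. Consequently $\widehat\beta_n/\beta_n\xrightarrow{P}1$, and
$$\frac{\sqrt k}{\log d_n}\Big(\frac{\widehat Q_j}{Q_j}-1\Big)=\sqrt k\,(\widehat\gamma_j-\gamma_j)+o_p(1).$$

Next,
$$\frac{Q_1}{Q_0}=\frac{U_1(1/\tau)}{U_0(1/\tau)}\,d_n^{\gamma_1-\gamma_0}\to\kappa .$$
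For $\gamma_1=\gamma_0$ this is Assumption 4. For $\gamma_1>\gamma_0$, the ratio $U_1/U_0$ is regularly varying with positive index, so $\kappa=\infty$ and both factors tend to infinity. The remaining case is symmetric. It follows that $(Q_1,-Q_0)^T/\max\{Q_1,Q_0\}\to v_\kappa$, and so
$$\widehat\beta_n\big\{\widehat\delta(1-p_n)-(Q_1-Q_0)\big\}=v_\kappa^T\sqrt k\begin{pmatrix}\widehat\gamma_1-\gamma_1\\ \widehat\gamma_0-\gamma_0\end{pmatrix}+o_p(1).$$
Theorem 1 now gives (10).

By the definition of $e_n$,
$$\widehat\beta_n\big\{\widehat\delta(1-p_n)-\delta(1-p_n)\big\}=\widehat\beta_n\big\{\widehat\delta(1-p_n)-(Q_1-Q_0)\big\}-\{1+o_p(1)\}\,e_n.\tag{18}$$
Along a subsequence on which $e_n\to e\in\mathbb R$, the left side converges to $\mathcal N(\mu-e,\sigma^2)$. Along a subsequence on which $|e_n|\to\infty$, it is not tight. Hence (9) holds if and only if $e_n\to0$, which proves (ii).

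Finally, suppose that $\rho_1,\rho_0<0$. By (1) and (3),
$$q_j(1-p_n)=Q_j\exp\big\{R_{j,n}(\log d_n)/\sqrt k\big\}=Q_j\{1+O(k^{-1/2})\}.$$
Thus $e_n=O(1/\log d_n)\to0$, which proves (i). ∎
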